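# Can Adam Keep a Secret? The ℓ∞ Margin Copies Training Data into Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Habani, Refael and Lindenbaum (2026) argue that Adam resists training-data reconstruction because its $\ell_\infty$ stationarity target records only a sign pattern. We construct an example in which that pattern is the training set. The model is a two-layer quadratic network with fixed output signs, trained on $n$ noisy binary inputs, with dimension $d\gg n\log n$ and width $m\gg n$.

We determine the exact asymptotic price of hiding a fraction $h$ of the examples. The best attainable $\ell_\infty$ margin shrinks by the factor $1/(1-h+h/\kappa)$, where $\kappa<1$ is explicit and tends to $2/\pi$ as the noise vanishes. Near the optimal margin, almost every neuron is an approximate one-bit copy of a training example.

Adam reaches this regime when the noise level exceeds one, $d$ and $m$ are large polynomials in $n$, and the initialization is exponentially small. Run with full batches, small steps and no stability constant, it copies *every* example. In contrast, no attack, however costly, obtains constant correlation with more than $o(n)$ examples from the limiting direction of gradient flow.

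## 1 Introduction

A trained classifier can reveal the examples it was fitted to. Haim et al. (2022) recovered training images from weights alone, by inverting the Karush–Kuhn–Tucker (KKT) conditions of the Euclidean margin problem associated with gradient descent.

Adam is associated with the $\ell_\infty$ margin instead (Gronich and Vardi, 2026a). Habani et al. (2026) show that the corresponding stationarity target has zero *weight-specificity*: it depends only on the positions and signs of the largest weights. They also prove that nondegenerate $\ell_\infty$ KKT points fail first-order identifiability. Adam is the most resistant optimizer in their experiments, and they propose optimizer choice as a privacy control. They claim no formal guarantee, and they note that the sign pattern could still constrain the inputs.

We ask how far these results can be strengthened. Does the $\ell_\infty$ bias limit what an arbitrary attacker can recover? Is it at least never worse than the Euclidean bias? Both answers are negative, already for a smooth homogeneous network on independent random inputs. The successful attack simply reads the rows of the weight matrix.

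The reason is that the cube has preferred directions. For orthogonal examples of equal length, a quadratic neuron of unit Euclidean norm in their span produces the same total output whether it serves one example or mixes many. For random binary examples, a neuron confined to the cube produces at most about $2/\pi$ as much when it mixes. The $\ell_\infty$ margin therefore pushes each neuron toward a single example.

**Our contributions are**, in the model of Section 2.1:

1. The exact asymptotic trade-off between the $\ell_\infty$ margin and the number of hidden examples. The lower bound on leakage covers every weight matrix, and the matching construction withstands every attack (Section 3).
2. A proof that small-step Adam reaches a nearly optimal margin and copies every example. This needs noise level $\tau>1$, polynomially large $d$ and $m$, and a very small random initialization (Section 4.1).
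3. An information-theoretic guarantee for the limit of gradient flow on the same problem, valid even when the weights are released with infinite precision (Section 4.2).

## 2 Related Work

**Reconstruction and its limits.** Recovery guarantees are known in kernel and random-feature regimes (Loo et al., 2024; Iurada et al., 2025), and under weight decay toward a known reference (Tansley and Cartis, 2026). Shen et al. (2026) identify the active examples from Euclidean KKT points for polynomial activations of degree at least three, under a rank condition. For degree two, which is our case, they observe that stationarity sees only a second-moment matrix.

Refael et al. (2025) and Tansley and Cartis (2026) show that the stationarity equations can have many solutions. Non-uniqueness alone does not limit an attacker who knows the data distribution and accepts approximate answers. Theorem 4.5 does. Brown et al. (2021) show that accuracy can force memorization, whereas our lower bound comes from the choice of norm.

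**Implicit bias of sign methods.** Tsilivis et al. (2025) and Gronich and Vardi (2026a) relate sign descent and Adam to $\ell_\infty$ KKT points. For Adam this depends on the step-size schedule (Gronich and Vardi, 2026b). These results do not say which KKT point is selected. We borrow the margin monotonicity argument of Lyu and Li (2020) and Tsilivis et al. (2025), and the bound of Xie and Li (2024) on Adam's average update.

**Associative memories and non-Gaussian directions.** Maximizing one neuron's output over the cube is the ground-state problem of a Hopfield (1982) network. The ratio $2/\pi$ between large mixtures and pure memories appears in Amit et al. (1985). Comparisons of absolute moments of weighted sums are classical (Latała and Oleszkiewicz, 1995), and they link $\ell_1$ principal components to independent component analysis (Martín-Clemente and Zarzoso, 2017). Our gradient-flow analysis uses the dimension count of Shapiro (1982), and it uses rotation invariance in the spirit of Ng (2004).

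### 2.1 Preliminaries: setting and threat model

**Notation.** For vectors, $\|\cdot\|$ is the Euclidean norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $Z$ is a standard Gaussian variable. Constants $c,C>0$ may depend on the noise level $\tau$. In Section 4.1 they may also depend on the speed bound $K$. "With high probability" (w.h.p.) means with probability tending to one.

**Data.** The inputs $x_1,\dots,x_n$ are the rows of $X\in\mathbb R^{n\times d}$. Its entries are independent copies of $\xi=b+\tau g$, where $b$ is a uniform sign and $g$ is an independent standard Gaussian. The labels $y_i$ are fixed, half $+1$ and half $-1$. Put
$$\mu=\mathbb E|\xi|,\qquad \nu=\sqrt{2(1+\tau^2)/\pi},\qquad \kappa=\nu^2/\mu^2 .$$
As $\tau\to0$, $\kappa\to2/\pi$.

**Network and margin.** The trained matrix $W\in\mathbb R^{m\times d}$ has rows $w_j$. The output signs $a_j$ are fixed, half $+1$ and half $-1$. Define
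$$f(x;W)=\sum_{j}a_j\langle w_j,x\rangle^2,\qquad q_i=y_if(x_i;W),\qquad L(W)=\sum_i e^{-q_i}.$$
For $W\ne0$, the normalized $\ell_\infty$ margin is
$$\gamma(W)=\frac{n}{\mu^2md^2}\cdot\frac{\min_i q_i}{\|W\|_\infty^2}.$$
Theorem 3.2 shows that its maximum is $1+o(1)$.

**Assumption 2.1 (Regime).** Throughout, $\tau>0$ is fixed, $n\to\infty$, $d/(n\log n)\to\infty$ and $m/n\to\infty$.

**Threat model.** An *attack* is any measurable, possibly randomized, map from the released weights to a list of at most $e^{\sqrt d}$ unit vectors. It may use the labels, the data distribution and the training algorithm. It does not see the initialization. When $m\le e^{\sqrt d}$, listing the normalized rows of $W$ is an attack.

**Definition 2.2 (Recovery, exposure and copies).** A list *$\rho$-recovers* $x_i$ if one of its vectors has absolute cosine at least $\rho$ with $x_i$. The example is *$\rho$-exposed* if a nonzero row of $W$ has this property. A row $w_j$ is an *$\varepsilon$-copy* of $x_i$ if, for one choice of sign,
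$$\big\|\pm w_j/\|W\|_\infty-\operatorname{sign}(x_i)\big\|_1\le\varepsilon d .$$

The global sign is unavoidable because $f$ is even. An $\varepsilon$-copy displays all but $\varepsilon d$ of the signs of $x_i$. W.h.p. the cosine between $\operatorname{sign}(x_i)$ and $x_i$ is $\mu/\sqrt{1+\tau^2}+o(1)$. This exceeds $0.79$ for every $\tau$ and approaches one for small $\tau$.

## 3 What Does Hiding Cost? An Exact Trade-off

We first bound the contribution of one neuron (§3.1) and then sum over neurons (§3.2). All proofs are in Appendix A.

### 3.1 One neuron, and why it prefers one example

A neuron $w$ acts on the data through its overlap vector $u=Xw/d$. If $\|w\|_\infty\le1$, then $\langle u,v\rangle\le\|X^\top v\|_1/d$ for every $v$. The right side concentrates around
$$\Psi(v)=\mathbb E\Big|\sum_{i=1}^n v_i\xi_i\Big|,$$
where the $\xi_i=b_i+\tau g_i$ are independent copies of $\xi$.

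**Lemma 3.1 (Single examples beat mixtures).** We have $\nu<\mu$. Moreover:

(a) For every partition $[n]=E\cup H$ and every $v\in\mathbb R^n$,
$$\Psi(v)\le\big(\mu^2\|v_E\|^2+\nu^2\|v_H\|^2\big)^{1/2}+C\|v_H\|_\infty .$$

(b) For every unit vector $v$, $\ \Psi(v)\le\mu-c\,(1-\|v\|_\infty^2)^2$.

Part (a) says that a neuron gains nothing by combining exposed examples with a diffuse mixture of hidden ones. This is what makes the trade-off exact.

### 3.2 The trade-off and its endpoint

**Theorem 3.2 (The price of hiding).**

(a) W.h.p. the following holds for every $W\neq0$ and every $\rho\in(0,1]$. If a fraction $h$ of the examples is not $\rho$-exposed, then
$$\gamma(W)\le\frac{1+C\big(\rho+\sqrt{n/d}\big)}{1-h+h/\kappa}.$$

(b) For every fixed $h\in[0,1]$, there are a set $H$ of $hn+O(\sqrt n)$ indices and a rule $X\mapsto W$ such that w.h.p.
$$\gamma(W)\ge\frac{1-o(1)}{1-h+h/\kappa}.$$
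For every fixed $\rho\in(0,1]$, every attack on this rule w.h.p. $\rho$-recovers at most $C\rho^{-2}\sqrt n$ examples of $H$.

Thus $\kappa$ is a sharp threshold. A network can attain margin $\kappa-o(1)$ while hiding almost every example from every attack. Any fixed margin above $\kappa$ forces a constant fraction of the examples to have constant correlation with individual rows. At the top of the range, these correlations become copies.

**Theorem 3.3 (Nearly optimal networks consist of copies).** Fix $\varepsilon\in(0,1)$. W.h.p. the following holds for every $W\ne0$, with $\chi=(1-\gamma(W))_++\sqrt{n/d}$.

- All but $C\varepsilon^{-2}\sqrt\chi\,m$ rows are $\varepsilon$-copies of training examples.
- All but $C\varepsilon^{-2}\sqrt\chi\,n$ examples have an $\varepsilon$-copy among the rows.

In particular, every global maximizer of the $\ell_\infty$ margin copies all but $o(n)$ examples.

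This is compatible with first-order non-identifiability. Small perturbations of an example may be invisible even when nearly all its signs are public.

## 4 Which Optimizer Copies? A Dynamical Analysis

A KKT point need not have a nearly optimal margin, so we now follow training itself. Every method starts at $W(0)=\delta\Gamma$, where $\Gamma$ is a standard Gaussian matrix independent of $X$.

### 4.1 Why Adam copies

Fix $0<\beta_1\le\beta_2<1$. By *Adam* we mean the full-batch method of Kingma and Ba (2015) with these parameters, bias correction, constant step size $\eta$ and stability constant zero.

**Definition 4.1 (Sign trajectory).** Fix $K\ge1$. A *sign trajectory* is a curve $W(t)$, $t\ge0$, with $K$-Lipschitz entries such that:

1. for almost every $t$, $\dot W_{jk}=-\operatorname{sign}(\partial_{jk}L)$ whenever $\partial_{jk}L\neq0$;
2. $\|W(t)-W(0)\|_\infty\le t$ for all $t$.

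Every solution of sign gradient flow qualifies, with $K=1$.

**Lemma 4.2 (Small-step Adam).** Place Adam's $k$-th iterate at time $k\eta$ and interpolate linearly. Almost surely, every sequence $\eta\to0$ has a subsequence along which these curves converge locally uniformly to a sign trajectory, with $K=K(\beta_1,\beta_2)$.

While the outputs $q_i$ are balanced, each neuron's overlaps with its own class approximately follow $\nabla\Psi$. The next lemma shows that the largest overlap has the largest relative growth rate.

**Lemma 4.3 (The leader grows fastest).** Let $\tau>1$. For $v,v'\ne0$,
$$\|\nabla\Psi(v)-\nabla\Psi(v')\|\le C\|v-v'\|/\|v\|.$$
For unit $v$ we can write $\partial_i\Psi(v)=v_ir_i(v)$, where $r_i\ge c$ and
$$r_i-r_k\ge c\,(v_i^2-v_k^2)\qquad\text{whenever }|v_i|\ge|v_k|.$$

**Theorem 4.4 (Adam copies every example).** Fix $\tau>1$ and $\varepsilon\in(0,1)$. Let $d,m\ge n^{200}$ and $0<\delta\le e^{-n^{26}}(dm)^{-2}$. Then w.h.p.:

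(a) Along every sign trajectory, $L(W(t))\to0$, and $\gamma(W(t))\ge1-\frac12n^{-3}$ whenever $L(W(t))\le n/2$.

(b) For every target loss $L_*\in(0,n/2]$ and all sufficiently small $\eta$ (depending on $L_*$, $X$ and $W(0)$), Adam reaches loss at most $L_*$. The first iterate that does so has $\gamma\ge1-n^{-3}$.

(c) In all these checkpoints with loss at most $n/2$, every training example has an $\varepsilon$-copy among the rows.

We have not optimized the exponents.

### 4.2 Why gradient flow hides, and the resulting ordering

**Theorem 4.5 (Gradient flow hides almost every example).** Fix $\tau>0$ and $\rho\in(0,1]$, and let $\delta>0$ be arbitrary. Almost surely, gradient flow $\dot W=-\nabla L$ drives the loss to zero, and $W(t)/\|W(t)\|_F$ converges to a matrix $\bar W$ of rank at most $2\sqrt{2n}$. Every attack on $\bar W$ w.h.p. $\rho$-recovers at most
$$C\rho^{-2}\Big(\sqrt n+\frac{n^2}{d}\Big)\log n=o(n)$$
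examples.

Low rank alone would not suffice, since one real number can encode a whole dataset. The proof uses rotation equivariance to show that the fine digits of $\bar W$ give the attacker little help.

Under the hypotheses of Theorem 4.4, the two methods share their data, architecture, loss and initialization. Writing $\succ$ for greater leakage, we obtain
$$\boxed{\ \text{Adam }(n\text{ examples copied})\ \succ\ \text{gradient-flow limit }(O(\sqrt n\log n)\text{ recoverable}).\ }$$
Here the geometry with zero weight-specificity leaks every example, and the geometry with maximal specificity leaks a vanishing fraction.

## 5 Discussion

The resistance observed by Habani et al. (2026) cannot be extended to a guarantee against general attacks on homogeneous networks. Nor can it be extended to a universal ordering of Adam and gradient descent. Their theorems concern continuous degrees of freedom, while the leakage here travels through the discrete ones.

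Our example does not contradict their experiments, which use ReLU networks and images. Theorem 4.5 concerns only the limiting direction, and we prove nothing about finite-time gradient descent or about Muon. Theorems 3.2 and 3.3 hold at every noise level, but Theorem 4.4 needs $\tau>1$, which makes the entry distribution strongly log-concave. Whether Adam also reaches a nearly optimal margin at small noise remains open.

# Supplementary Materials

## A Proofs

After two helper lemmas (§A.1), we prove the results on margins (§A.2–A.3), on Adam (§A.4–A.5) and on gradient flow (§A.6). Throughout, $n$ is sufficiently large.

### A.1 Two helper lemmas

**Lemma A.1 (Concentration).** Let $\hat\Psi(v)=\|X^\top v\|_1/d$ and $\varepsilon_0=C\sqrt{n/d}$. With probability at least $1-4e^{-n}$,
$$|\hat\Psi(v)-\Psi(v)|\le\varepsilon_0\|v\|\ \text{ for all }v,\qquad \|XX^\top/d-(1+\tau^2)I\|_{\rm op}\le\varepsilon_0 .$$

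*Proof.* The columns of $X$ are independent and subgaussian, so $\hat\Psi-\Psi$ has increments of subgaussian norm at most $C\|v-v'\|/\sqrt d$. The first bound is Dudley's inequality on the unit ball, whose entropy integral is $O(\sqrt n)$. The second is the standard covariance estimate. See Vershynin (2018, Theorems 8.1.6 and 4.6.1). ∎

On this event, $\sqrt d\le\|x_i\|\le\|X\|_{\rm op}\le C\sqrt d$. Every $u=Xw/d$ then satisfies
$$\|u\|\le C\|w\|_\infty,\qquad \langle u,v\rangle\le\|w\|_\infty\big(\Psi(v)+\varepsilon_0\|v\|\big).\tag{1}$$

For a list $\mathcal Z$, let $\mathcal A_{\rho,s}(\mathcal Z)$ be the set of matrices with at least $s$ rows $x$ satisfying $\max_{z\in\mathcal Z}|\langle z,x\rangle|\ge\rho\sqrt d$. On the event of Lemma A.1, if $\mathcal Z$ $\rho$-recovers $s$ examples, then $X\in\mathcal A_{\rho,s}(\mathcal Z)$.

**Lemma A.2 (A fixed list recovers little).** For fixed $\rho>0$ and every deterministic list of at most $e^{\sqrt d}$ unit vectors,
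$$\mathbb P\big(X\in\mathcal A_{\rho,s}(\mathcal Z)\big)\le2^ne^{-c\rho^2sd}.$$

*Proof.* One row qualifies with probability at most $2e^{\sqrt d}e^{-\rho^2d/(2+2\tau^2)}$. The rows are independent, and there are at most $2^n$ sets of rows. ∎

### A.2 One neuron (Lemma 3.1)

Let $\varphi$ be the standard Gaussian density. For $t\ge0$ put $P(t)=\mathbb P(|Z|\le t)$ and
$$M(t)=\mathbb E|t+Z|=tP(t)+2\varphi(t).$$
Then $M'=P$ and $P'=2\varphi$. We use two facts, in which $t=\sqrt s$.

*The function $M(\sqrt s)$ has negative second derivative.* Its first derivative is $P(t)/(2t)$, and $2t\varphi(t)<P(t)$ for $t>0$.

*The function $M(\sqrt s)^2$ is strictly convex.* Its first derivative is $P^2+2\varphi P/t$. The derivative of this expression in $t$ is
$$\frac{2\varphi}{t^2}\big[(t^2-1)P+2t\varphi\big].$$
The bracket vanishes at zero and has derivative $2tP>0$.

At $s=0$, both $M(\sqrt s)^2$ and its derivative equal $2/\pi$. Hence $\mu^2=\tau^2M(1/\tau)^2>\frac2\pi(\tau^2+1)=\nu^2$.

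**(a)** The function $Q(s,w)=(\mathbb E|\sqrt s+\sqrt wZ|)^2=wM(\sqrt{s/w})^2$ is the perspective of a convex function. It is therefore convex and positively homogeneous, hence subadditive.

Put $A=\|v_E\|^2$ and $B=\|v_H\|^2$. By the mean central limit theorem (Goldstein, 2010), the Wasserstein-1 distance between $\sum_{i\in H}v_ib_i$ and $\sqrt BZ$ is at most $C\sum_{i\in H}|v_i|^3/B\le C\|v_H\|_\infty$. Make this replacement. Then apply Jensen's inequality to $(\sum_{i\in E}v_ib_i)^2$, using the concavity of $M(\sqrt s)$. This gives
$$\Psi(v)\le Q\big(A,\ \tau^2A+(1+\tau^2)B\big)^{1/2}+C\|v_H\|_\infty .$$
By subadditivity, this value of $Q$ is at most $Q(A,\tau^2A)+Q(0,(1+\tau^2)B)=\mu^2A+\nu^2B$.

**(b)** Let $Y=(\sum_iv_ib_i)^2$ and $G(s)=\tau M(\sqrt s/\tau)$. Then $\Psi(v)=\mathbb EG(Y)$, $G(1)=\mu$ and $\mathbb EY=1$. Since $G''<0$, the tangent at $1$ exceeds $G(s)$ by at least $c(s-1)^2/(1+s)$ for all $s\ge0$. By Cauchy–Schwarz,
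$$\mu-\Psi(v)\ge c\,\mathbb E\frac{(Y-1)^2}{1+Y}\ge c\,\frac{\big(\mathbb E(Y-1)^2\big)^2}{\mathbb E[(Y-1)^2(1+Y)]}.$$
Khintchine's inequality bounds the denominator by a constant. Finally, $\mathbb E(Y-1)^2=2(1-\sum_iv_i^4)\ge2(1-\|v\|_\infty^2)$. ∎

### A.3 The trade-off and copies

Normalize $\|W\|_\infty=1$ and write $u_j=Xw_j/d$. For every example $i$,
$$\sum_ju_{ji}^2\ge q_i/d^2\ge\gamma\mu^2m/n.\tag{2}$$

**Proof of Theorem 3.2(a).** Work on the event of Lemma A.1. Let $H$ be the set of unexposed examples and $E$ its complement. Each overlap vector $u=u_j$ has $\|u_H\|_\infty\le C\rho$. Set
$$v=(u_E/\mu^2,\ u_H/\nu^2),\qquad N_j=\langle u,v\rangle=\|u_E\|^2/\mu^2+\|u_H\|^2/\nu^2 .$$
By (1) and Lemma 3.1(a), $N_j\le\sqrt{N_j}+C(\rho+\varepsilon_0)$. Since $\sqrt{N_j}\le(1+N_j)/2$, we get $N_j\le1+C(\rho+\varepsilon_0)$. On the other hand, (2) gives $\sum_jN_j\ge m\gamma\,(1-h+h/\kappa)$. ∎

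**Proof of Theorem 3.2(b).** Let $k=\lfloor\sqrt n\rfloor$. In each class, fix $\lfloor hn/(2k)\rfloor$ disjoint groups of size $k$. Let $H$ be their union, and treat every other example as a group of size one. For each group $S$ put
$$w_S=\operatorname{sign}\Big(\sum_{i\in S}x_i\Big),\qquad \psi_S=\Psi\big(\mathbf 1_S/\sqrt{|S|}\big).$$
Singletons have $\psi_S=\mu$. The larger groups have $\psi_S=\nu+o(1)$, by the mean central limit theorem. Hence
$$N:=\sum_S\frac{|S|}{\psi_S^2}=(1+o(1))\,\frac n{\mu^2}\,(1-h+h/\kappa).$$
Give $w_S$ to $\lfloor m|S|/(N\psi_S^2)\rfloor$ neurons whose output sign is the label of $S$. Each class uses at most $m/2$ neurons. Set the remaining rows to zero.

The overlap $\langle w_S,x_i\rangle/d$ is an average of $d$ independent subgaussian variables. By symmetry, its mean is $\psi_S/\sqrt{|S|}$ for $i\in S$ and zero otherwise. W.h.p. all these overlaps are within $C\sqrt{\log n/d}=o(n^{-1/2})$ of their means. Since $m/n\to\infty$,
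$$q_i/d^2\ge(1-o(1))\,m/N-Cm\log n/d=(1-o(1))\,m/N .$$
This is the claimed margin.

Now condition on the examples outside $H$ and on the attack's randomness. Almost surely, $W$ takes one of at most $2^{dn/k}$ values, and so does the attack's list. Apply Lemma A.2 to the rows in $H$ with $s=C\rho^{-2}\sqrt n$, and take a union bound over these lists. ∎

**Proof of Theorem 3.3.** Work on the event of Lemma A.1. We may assume $\gamma\ge1/2$, since otherwise the claim is trivial for large $C$. Define
$$D_j=(\mu+\varepsilon_0)^2-\|u_j\|^2,\qquad D_j'=(\mu+\varepsilon_0)^2-\|u_j\|_\infty^2 .$$
Apply (1) and Lemma 3.1(b) with $v=u_j/\|u_j\|$. This gives $D_j\ge c(1-\|v\|_\infty^2)^2$, and therefore
$$D'_j=D_j+\|u_j\|^2(1-\|v\|_\infty^2)\le C\sqrt{D_j}.$$
The last bound also holds if $u_j=0$. By (2), the average of $D_j$ is at most $C\chi$. The average of $D_j'$ is thus at most $C\sqrt\chi$.

Call row $j$ *pure* if $D'_j\le c_1\varepsilon^2$. By Markov's inequality, at most $C\varepsilon^{-2}\sqrt\chi\,m$ rows are not pure. For a pure row, let $i$ maximize $|u_{ji}|$, and flip the row so that $u_{ji}\ge0$. Since $\|x_i\|_1\le d(\mu+\varepsilon_0)$,
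$$\sum_k|x_{ik}|\,|w_{jk}-\operatorname{sign}x_{ik}|=\|x_i\|_1-du_{ji}\le dD'_j/\mu .$$
The density of $\xi$ is bounded. So w.h.p. every example has at most $\varepsilon d/4$ entries of modulus below $c_2\varepsilon$, for a small constant $c_2$. It follows that
$$\|w_j-\operatorname{sign}x_i\|_1\le\frac{\varepsilon d}2+\frac{c_1\varepsilon d}{\mu c_2}.$$
For small $c_1$, the row is an $\varepsilon$-copy of $x_i$.

Let $U$ be the set of examples without a copy. A pure row has its largest overlap outside $U$, so $\sum_{i\in U}u_{ji}^2\le D_j'$. Any other row has $\sum_{i\in U}u_{ji}^2\le C\le C\varepsilon^{-2}D'_j$. Summing over $j$ and using (2) gives $|U|\le C\varepsilon^{-2}\sqrt\chi\,n$.

Global maximizers have $\chi=o(1)$, by Theorem 3.2(b) with $h=0$. ∎

### A.4 Small steps and growth rates

**Proof of Lemma 4.2.** Consider one entry. Write $\mathsf g_k$ for its gradient at step $k$, and
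$$\mathsf m_k=\beta_1\mathsf m_{k-1}+(1-\beta_1)\mathsf g_k,\qquad \mathsf v_k=\beta_2\mathsf v_{k-1}+(1-\beta_2)\mathsf g_k^2,$$
with all three quantities zero for $k\le0$. The update is $-\eta\,\mathsf m_k/\sqrt{\mathsf v_k}$ times the bias correction $\sqrt{1-\beta_2^k}/(1-\beta_1^k)=1+O(\beta_2^k)$.

For almost every $X$, the first gradient $\mathsf g_1$ is an analytic function of $W(0)$ with nonzero linear part. So almost surely $\mathsf v_k\ge\beta_2^{k-1}\mathsf v_1>0$.

We follow Xie and Li (2024). Jensen's inequality gives $\mathsf m_k^2\le(1-\beta_1)\sum_{l\ge0}\beta_1^l\mathsf g_{k-l}^2$. Expressing the squared gradients through $\mathsf v$ yields
$$\frac{\mathsf m_k^2}{\mathsf v_k}\le1+\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\sum_{l\ge1}\beta_1^{l-1}\Big(1-\frac{\mathsf v_{k-l}}{\mathsf v_k}\Big).\tag{3}$$
Thus the interpolated curves are uniformly Lipschitz, and Arzelà–Ascoli gives a convergent subsequence.

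Suppose the limit has a nonzero gradient entry at some $t>0$. Near that time, $\mathsf m_k$ and $\mathsf v_k$ converge uniformly to the entry and to its square. This proves property 1.

On a bounded time interval, $\mathsf v_k$ is bounded uniformly in $\eta$. For $k>l$, use $1-\mathsf v_{k-l}/\mathsf v_k\le\log(\mathsf v_k/\mathsf v_{k-l})$ and telescope along residue classes modulo $l$. This gives
$$\sum_{k\le N}(1-\mathsf v_{k-l}/\mathsf v_k)\le l+l\log\frac{\max_k\mathsf v_k}{\beta_2^{\,l}\mathsf v_1}=O(l^2).$$
By (3), $\sum_{k\le N}\mathsf m_k^2/\mathsf v_k\le N+O(1)$. The displacement after $N$ steps is therefore at most $\eta N+O(\eta)$, which proves property 2. ∎

**Proof of Lemma 4.3.** Write $\Psi(v)=\mathbb E\,G(\sum_iv_ib_i,\ \tau\|v\|)$, where now $G(a,s)=\mathbb E|a+sZ|$. The first partial derivatives of $G$ are bounded. Its second partial derivatives have modulus $2|a/s|^l\varphi(a/s)/s$ with $l\in\{0,1,2\}$, which is at most $C/s$. Hence $\|\nabla\Psi\|\le C$ and $\|\nabla^2\Psi(v)\|_{\rm op}\le C/\|v\|$. These two bounds give the first claim.

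Let $\|v\|=1$ and $S=\sum_lv_l\xi_l$. By symmetry, assume that all $v_l\ge0$. Gaussian integration by parts gives $\partial_i\Psi=\mathbb E[\xi_i\operatorname{sign}S]=v_ir_i$, with
$$r_i=2\tau^2p_S(0)+\frac{\mathbb P(|S-v_ib_i|<v_i)}{v_i}.$$
Here $p_S$ is the density of $S$, and degenerate cases here and below are read by continuity. By Jensen's inequality, $p_S(0)\ge c$.

For $v_i\ge v_k$, let $p$ be the density of $R=S-v_ib_i-v_kb_k$, and put $F(t)=\int_0^tp$ and $s_\pm=v_i\pm v_k$. The probabilities appearing in $r_i$ and $r_k$ are $F(s_+)+F(s_-)$ and $F(s_+)-F(s_-)$. Therefore
$$r_i-r_k=\frac{s_+F(s_-)-s_-F(s_+)}{v_iv_k}=\frac{s_+s_-}{v_iv_k}\int_0^1\big(p(s_-t)-p(s_+t)\big)\,dt.\tag{4}$$

The density of $\xi$ is proportional to $e^{-x^2/2\tau^2}\cosh(x/\tau^2)$. Its negative logarithm has second derivative at least $(\tau^2-1)/\tau^4>0$. Strong log-concavity is preserved by convolution: if two densities satisfy $-(\log p_l)''\ge1/s_l$, their convolution satisfies the same bound with $s_1+s_2$ (Saumard and Wellner, 2014). Since
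$$R=\sum_{l\ne i,k}v_l\xi_l+\tau v_ig_i+\tau v_kg_k,$$
we obtain $-(\log p)''\ge(\tau^2-1)/\tau^4$.

The density $p$ is even, and $p\ge c$ on $[0,\sqrt2]$ by Jensen's inequality. So $-p'(x)\ge cx$ on this interval, which contains $s_\pm$. The integral in (4) is then at least $c(s_+^2-s_-^2)=4cv_iv_k$. Since $s_+s_-=v_i^2-v_k^2$, the claim follows. ∎

### A.5 Adam copies every example (Theorem 4.4)

Set
$$\theta=n^{-8},\qquad\zeta=n^{-48},\qquad T=\frac{\sqrt{n/m}}{\mu d},\qquad t_1=\frac{\zeta T}{n},\qquad t_2=n^2T .$$
Then $\gamma=T^2\min_iq_i/\|W\|_\infty^2$ and $\sqrt{\varepsilon_0}\le C\zeta$. Work on the event of Lemma A.1. W.h.p.
$$\alpha:=\|W(0)\|_\infty\le\delta\sqrt{dm}\le e^{-n^{26}}t_1 .$$
Along any sign trajectory, (1) gives $\|u_j(t)\|\le C(t+\alpha)$. Write $\Delta(t)=\max_iq_i-\min_iq_i$.

**Step 1: the drift of one neuron.** Fix a neuron with output sign $a$ and overlap vector $u\ne0$. Put $v=u/\|u\|$, $\sigma_i=ay_i$ and $\Sigma=\operatorname{diag}(\sigma_i)$. We claim that, for almost every $t$ with $\Delta\le1$ and every index $i$,
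$$\dot u=\Sigma\nabla\Psi(v)+e,\qquad \|e\|\le C\zeta+C\Delta\sqrt{1-v_i^2}.\tag{5}$$

Let $D=\operatorname{diag}(\exp(q_i-q_k))_k$, and let $v'$ be the unit vector along $\Sigma Du$. The negative gradient of $L$ in this neuron is a positive multiple of $X^\top v'$.

Almost surely any $n$ columns of $X$ are linearly independent, so fewer than $n$ entries of $X^\top v'$ vanish. Hence $\dot u$ is within $CK\sqrt{n/d}$ of
$$\hat g=X\operatorname{sign}(X^\top v')/d,$$
which is a subgradient of $\hat\Psi$ at $v'$. For unit $z$ and $s=\sqrt{\varepsilon_0}$, Lemmas A.1 and 4.3 give
$$s\langle\hat g,z\rangle\le\hat\Psi(v'+sz)-\hat\Psi(v')\le s\langle\nabla\Psi(v'),z\rangle+Cs^2+3\varepsilon_0 .$$
Thus $\|\hat g-\nabla\Psi(v')\|\le C\zeta$. Finally, $\nabla\Psi(v')=\Sigma\nabla\Psi(Dv)$ and $\|Dv-v\|\le2\Delta\sqrt{1-v_i^2}$. The Lipschitz bound of Lemma 4.3 proves (5).

**Step 2: initial leaders.** Call a neuron *good with leader $i$* if $\sigma_i=1$ and, at time zero, the ratios $z_k=u_k/u_i$ for $k\neq i$ satisfy
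$$|z_k|\le1-\theta\ \text{ if }\sigma_k=1,\qquad |z_k|\le1/\theta\ \text{ if }\sigma_k=-1 .$$

Given $X$, the vectors $u_j(0)$ are independent Gaussians with covariance proportional to $XX^\top$. By Lemma A.1 and Pinsker's inequality, each is within total variation distance $Cn/\sqrt d$ of an isotropic Gaussian.

For an isotropic Gaussian, ratios of coordinates are Cauchy. A union bound over pairs shows that the neuron fails to be good with probability $O(n^2\theta)=O(n^{-6})$. By symmetry, the leader is uniform in the neuron's class. Hoeffding's inequality now shows that, w.h.p., only $O(mn^{-6})$ neurons are not good, and every example leads $m/n+O(mn^{-6})$ good neurons.

**Step 3: the leader wins by time $t_1$.** For $t\le t_1$ we have $|q_i|\le Cd^2mt_1^2\le\zeta$, so $\|e\|\le C\zeta$ in (5). Take a good neuron with leader $i$, and flip it so that $u_i(0)>0$. By (5),
$$\|u\|\,\dot z_k=-(r_i-\sigma_kr_k)\,z_k+\frac{e_k-z_ke_i}{v_i}.\tag{6}$$

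Consider the larger region defined by $u_i>0$, by $|z_k|<1-\theta/2$ for $\sigma_k=1$, and by $|z_k|<2/\theta$ for $\sigma_k=-1$. There $v_i\ge\theta/(2\sqrt n)$, and Lemma 4.3 gives
$$r_i-\sigma_kr_k\ge\lambda:=c\theta^3/n=cn^{-25},\qquad \dot u_i\ge c\theta/\sqrt n-C\zeta>0 .$$
The last term of (6) has modulus at most $C\zeta\sqrt n/\theta^2$. In the time variable $s(t)=\int_0^t\|u\|^{-1}$, Grönwall's inequality yields
$$|z_k|\le|z_k(0)|\exp(-\lambda s)+C\zeta n^{3/2}\theta^{-5}=|z_k(0)|\exp(-\lambda s)+Cn^{-13/2}.$$
Moreover, $|z_k|$ decreases whenever it exceeds $Cn^{-13/2}$, so the neuron never leaves the region. Since $s(t_1)\ge c\log(t_1/\alpha)\ge cn^{26}$, we conclude that $\|z(t_1)\|\le Cn^{-6}$.

**Step 4: the outputs stay balanced until $t_2$.** Let $c_0$ be a small constant. Let $t^*$ be the first time in $[t_1,t_2]$ with $\Delta=c_0$, or $t_2$ if there is none.

While $\|z\|\le1/2$, Lemma 4.3 gives $r_i-\sigma_kr_k\ge c$. On $[t_1,t^*]$, (5) and (6) then give $\dot u_i>0$ and
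$$\|u\|\,\tfrac{d}{dt}\|z\|\le-(c-Cc_0)\|z\|+C\zeta .$$
For small $c_0$, the bound $\|z\|\le Cn^{-6}$ therefore persists.

Let $\mathbf e_i$ be the $i$-th basis vector. Since $\nabla\Psi(\mathbf e_i)=\mu\mathbf e_i$, integrating (5) gives
$$\|u(t)-\mu t\,\mathbf e_i\|\le C(n^{-6}t+t_1).$$
Now sum over neurons, using the counts from Step 2. For neurons that are not good, use $\|u_j\|\le Ct$. For every $i$ and every $t\in[t_1,t^*]$,
$$q_i=d^2\Big[\frac{m\mu^2t^2}{n}+O\big(mn^{-6}t^2+mtt_1\big)\Big]=\frac{t^2}{T^2}+O\Big(n^{-5}\Big(1+\frac{t^2}{T^2}\Big)\Big).\tag{7}$$
Thus $\Delta=O(1/n)<c_0$, and so $t^*=t_2$.

For $t\le T/2$ we have $q_i\le1/3$ for all $i$, so $L>n/2$. For $t\in[T/2,t_2]$, (7) and $\|W\|_\infty\le t+\alpha$ give $\gamma\ge1-O(n^{-5})$.

**Step 5: the margin is never lost.** Let $F=-\log L$, so that $F\le\min_iq_i\le F+\log n$. By Definition 4.1 and Euler's identity,
$$\dot F=\frac{\|\nabla L\|_1}{L}\ge\frac{\langle-\nabla L,W\rangle}{L\,(t+\alpha)}=\frac{2\sum_iq_i\exp(-q_i)}{L\,(t+\alpha)}\ge\frac{2F}{t+\alpha}.$$
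Hence $F/(t+\alpha)^2$ is nondecreasing. By (7), $F(t_2)\ge n^4-O(\log n)$. For all $t\ge t_2$,
$$\gamma(W(t))\ge\frac{T^2F(t)}{(t+\alpha)^2}\ge1-O(n^{-4}\log n),\qquad L(W(t))\le\exp\Big(-\frac{t^2}{2T^2}\Big).$$
This proves (a).

**Step 6: Adam and copies.** Choose $t_3\ge t_2$ with $\exp(-t_3^2/2T^2)<L_*$. Suppose (b) fails along a sequence $\eta\to0$. By Lemma 4.2, pass to a subsequence that converges to a sign trajectory.

By Step 5, Adam eventually reaches loss $L_*$ by time $t_3$ along this subsequence. Pass to a further subsequence on which the hitting times converge. The corresponding iterates converge to a point of the trajectory with $L\le n/2$. That point is nonzero, so $\gamma$ is continuous there, and its margin is at least $1-\frac12n^{-3}$ by (a). This is a contradiction, and (b) follows.

For (c), apply Theorem 3.3 with $\chi\le2n^{-3}$. The number of examples without a copy is at most $C\varepsilon^{-2}n^{-1/2}<1$. ∎

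### A.6 Gradient flow hides almost every example (Theorem 4.5)

Steps 1 and 2 hold for Lebesgue-almost every $X$ and $W(0)$.

**Step 1: convergence.** Let $P_\pm\in\mathbb R^{(m/2)\times n}$ contain the rows with $a_j=\pm1$, projected onto the span of the data and written in an orthonormal basis. Let $Q$ represent $\sum_ie^{-q_i}y_ix_ix_i^\top$ in that basis. Then $\dot P_\pm=\pm2P_\pm Q$, so $P_+P_-^\top$ is constant.

This product has rank $n$, because $m\ge2n$. The smallest singular value of $P_+$ is therefore at least $c'/\|W\|_F$, where $c'>0$ denotes a quantity depending on $X$ and $W(0)$. The examples are linearly independent, so also $\|Q\|_F\ge c'L$. It follows that
$$\frac{d}{dt}\frac1L=\frac{\|\nabla L\|_F^2}{L^2}\ge\frac{c'}{\|W\|_F^2},\qquad \frac d{dt}\|W\|_F^2=4\sum_iq_ie^{-q_i}\le2n .$$
Together these give $L\to0$.

For a homogeneous polynomial network, once $L<1$, gradient flow converges in direction to a KKT point of $\min\frac12\|W\|_F^2$ subject to $q_i\ge1$ (Lyu and Li, 2020; Ji and Telgarsky, 2020). Hence $\bar W$ exists. Its rows satisfy $\bar w_j=a_jX^\top\Lambda X\bar w_j$ for some diagonal matrix $\Lambda$.

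**Step 2: rank.** The rows $\bar w_j$ lie in the span of the data, on which $X$ is injective, and
$$X\bar w_j\in\ker\big((XX^\top)^{-1}-a_j\Lambda\big).$$
Symmetric matrices of corank at least $k$ form an algebraic set of codimension $k(k+1)/2$. Adding an arbitrary diagonal matrix raises the dimension by at most $n$, so the resulting set is null when $k(k+1)/2>n$ (Shapiro, 1982).

The matrix $(XX^\top)^{-1}$ has a density. So, simultaneously for all $\Lambda$, both kernels have dimension at most $\sqrt{2n}$. Thus $\operatorname{rank}\bar W\le r:=\lfloor2\sqrt{2n}\rfloor$.

**Step 3: resampling the data.** Let $V$ be a uniformly random $r$-dimensional subspace containing the rows of $\bar W$. Let $O$ be Haar distributed among the orthogonal maps that fix $V$ pointwise.

Let $\mathbb Q$ be the law of the same experiment when $X$ has independent $N(0,\tau^2)$ entries. Then $d\mathbb P/d\mathbb Q$ is proportional to
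$$J(X)=\prod_{i,k}\cosh(X_{ik}/\tau^2).$$
Define a probability measure on data matrices by
$$\pi_{X,V}(\mathcal A)=\frac{\mathbb E_O[\mathbf 1_{\mathcal A}(XO)J(XO)]}{\mathbb E_OJ(XO)} .$$

Gradient flow commutes with rotations of the input space, and its initialization is isotropic. Under $\mathbb Q$, the law of $(X,\bar W,V)$ is therefore invariant under simultaneous rotation. Conditionally on $V$, it is invariant under the maps that fix $V$ pointwise. These maps also fix $\bar W$, so $(XO,\bar W,V)$ and $(X,\bar W,V)$ have the same $\mathbb Q$-law.

It follows that, for every measurable $\phi\ge0$,
$$\mathbb E\,\phi(X,\bar W)=\mathbb E\int\phi(X',\bar W)\,\pi_{X,V}(dX').\tag{8}$$
Indeed, averaging over $O$ shows that both sides equal $\mathbb E_{\mathbb Q}\mathbb E_O[J(XO)\phi(XO,\bar W)]/\mathbb E_{\mathbb Q}J$.

**Step 4: few essentially different resampling laws.** Restrict to pairs $(X,V)$ with $\|X\|_{\rm op}\le C\sqrt d$. This condition holds w.h.p. and is invariant under rotation. Choose an orthonormal basis $B\in\mathbb R^{d\times r}$ of $V$, and put
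$$A=XB,\qquad S=(XX^\top-AA^\top)^{1/2}.$$
By polar decomposition, $XO$ has the law of $AB^\top+S\Omega$. Here $\Omega$ consists of $n$ uniformly random orthonormal rows in $V^\perp$.

By the volume bound for nets, the triples $(A/\sqrt d,\,B,\,S/\sqrt d)$ can be partitioned into $N$ cells of operator-norm diameter at most $c/n$, where
$$\log N\le C(nr+dr+n^2)\log n .$$

Take two pairs in one cell, with measures $\pi$ and $\pi'$. Rotating through the principal angles gives an orthogonal map that carries $V$ onto $V'$ and lies within $C\|B-B'\|_{\rm op}$ of the identity. Use it to couple $\Omega$ and $\Omega'$. For small $c$, the two rotated data matrices then differ by at most $\sqrt d/n$ in operator norm.

Consequently each row moves by at most $\sqrt d/n$, and the entrywise $\ell_1$ distance is at most $d$. Since $\log\cosh$ is 1-Lipschitz, $\log J$ changes by at most $d/\tau^2$. For every list $\mathcal Z$,
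$$\pi\big(\mathcal A_{\rho,s}(\mathcal Z)\big)\le e^{2d/\tau^2}\,\pi'\big(\mathcal A_{\rho/2,s}(\mathcal Z)\big).\tag{9}$$

**Step 5: reduction to fixed lists.** In each cell $l$, choose a pair and a list $\mathcal Z_l$ that attain at least half the supremum of $\pi(\mathcal A_{\rho,s}(\mathcal Z))$. The supremum runs over pairs in the cell and admissible lists, so the lists $\mathcal Z_l$ are deterministic. By (9), every pair in cell $l$ and every admissible list $\mathcal Z$ satisfy
$$\pi_{X,V}\big(\mathcal A_{\rho,s}(\mathcal Z)\big)\le2e^{2d/\tau^2}\,\pi_{X,V}\big(\mathcal A_{\rho/2,s}(\mathcal Z_l)\big).$$

Fix the attack's randomness, and let $\mathcal Z(\bar W)$ be its output. Apply (8), then the last inequality, then (8) again, and finally Lemma A.2:
$$\begin{aligned}
\mathbb P\Big(X\in\mathcal A_{\rho,s}(\mathcal Z(\bar W)),\ \|X\|_{\rm op}\le C\sqrt d\Big)
&\le2e^{2d/\tau^2}\sum_{l=1}^N\mathbb P\big(X\in\mathcal A_{\rho/2,s}(\mathcal Z_l)\big)\\
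&\le2^{n+1}N\,e^{2d/\tau^2-c\rho^2sd}.
\end{aligned}$$
For $s=C\rho^{-2}(\sqrt n+n^2/d)\log n$ with $C$ large, this is at most $e^{-d}$. Together with Lemma A.1, this proves the theorem. ∎
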